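# PDE-Based Optimal Strategies for Tracking the Best Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

Tracking the best arm is the basic model of learning from bandit feedback in a changing environment. Over $T$ rounds, a player with $K$ arms competes with arm sequences that switch at most $S$ times. The classical upper bounds exceed the $\Omega(\sqrt{SKT})$ lower bound by a logarithmic factor. We close this gap for adaptive adversaries, including the leading constants. With losses in $[0,1]$, as $S$ and $T/(SK\log K)$ grow, the minimax pseudo-regret and the minimax expected regret are asymptotic to

$$
\frac12\sqrt{(K-1)ST\log\frac{T}{SK}}
\qquad\text{and}\qquad
\frac12\sqrt{(K-1)ST}\left[\sqrt{\log\frac{T}{SK}}+\sqrt{\log\frac{KT}{S}}\right],
$$

respectively, uniformly in $K\ge2$. Both orders hold for every $S\ge1$, so even one switch between two arms costs $\Theta(\sqrt{T\log T})$. The player and the adversary are built from one solution of a nonlinear Partial Differential Equation (PDE). For many arms, we also characterize the pseudo-regret bounds that can hold simultaneously at several times and switching budgets. In that limit, an unknown horizon costs a factor of exactly $\sqrt2$.

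## 1 Introduction

Continuous-time methods can solve some online learning problems down to the leading constant. For unconstrained online linear optimization, Zhang, Cutkosky and Paschalidis [ZCP22] used a PDE to find the right logarithmic factor, the right constant and an optimal trade-off among comparators. They asked whether this approach can also give trade-offs under bandit feedback. The new difficulty is that the player controls what it observes.

We take up this question for *tracking the best arm*. In round $t$, the adversary chooses $\ell_t\in[0,1]^K$ using the player's past actions and its own randomness. The player draws an arm $A_t\sim q_t$ and observes only $\ell_t(A_t)$. Here $q_t$ is a function of the player's past actions and observations. Every randomized algorithm has this form, with $q_t$ the conditional law of its next action.

Let $\mathcal U_S$ be the set of arm sequences with at most $S$ switches, and let

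$$
\mathrm{Reg}_T(u)=\sum_{t=1}^T\big[\ell_t(A_t)-\ell_t(u_t)\big].
$$

The minimax *pseudo-regret* and *expected regret* are

$$
\bar R=\inf_{\rm player}\ \sup_{\rm adversary}\ \max_{u\in\mathcal U_S}\mathbb E\,\mathrm{Reg}_T(u),
\qquad
R=\inf_{\rm player}\ \sup_{\rm adversary}\ \mathbb E\max_{u\in\mathcal U_S}\mathrm{Reg}_T(u).
$$

Starting with the Exp3.S algorithm [ACFS02], prior work (see [AB10, WHL16]) established that for $1\le S\le T/K$,

$$
\Omega\big(\sqrt{SKT}\big)\le \bar R\le R\le O\big(\sqrt{SKT\log(KT/S)}\big).\tag{1}
$$

There are reasons to suspect that the logarithm is an artifact. Without switches, the $\log K$ in the pseudo-regret of Exp3 can be removed [AB10]. With full information, tracking needs no $\log T$. We show that against adaptive adversaries a logarithm is necessary, and we determine its argument and coefficient.

### 1.1 Result and contribution

- **Exact minimax regret.** Theorem 3 proves the two formulas in the abstract. For fixed $K$, as $S$ and $T/S$ grow,
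$$
R\sim2\bar R\sim\sqrt{(K-1)ST\log(T/S)}.
$$
For every $S\ge1$, both formulas are asymptotically correct within a factor of two. To our knowledge, even the order of the minimax regret was not previously known.

- **Exact trade-offs.** For many arms, Theorem 4 gives a necessary and sufficient condition for a finite list of pseudo-regret guarantees to be achievable together. Every achievable list is attained by one algorithm with a deterministic learning rate schedule. This determines the cost of not knowing $S$ or $T$.

The main new ingredient is the adversary. It paces the player's observations so that they reveal a random walk on a schedule drawn in advance. A comparator fixed before the game can then collect the rare long excursions of that walk.

### 1.2 Related work

**Tracking with bandit feedback.** The upper bound in (1) is due to Audibert and Bubeck [AB10]. Marinov and Zimmert [MZ21] showed that adaptive adversaries preclude optimal regret for all $S$ at once, and Qian and Wei [QW26] extended this to deterministic losses. Their adversaries also react to the player's exploration. Theorem 4 gives the exact form of this obstruction for fixed switching budgets and many arms.

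For oblivious adversaries, Zhang [Zha26] adapts to $S$ up to logarithmic factors. Our lower bounds make no claim about that model. Bacchiocchi, Cesari and Colomboni [BCC26] study the effect of adaptivity on the $\log K$ factor in high-probability regret without switches.

**Differential equations for online learning.** PDEs have produced sharp results for expert advice [DK20, HLPR20, CD26] and have been applied to partial feedback [KK22, BEZ23]. With full information and many experts, an unknown horizon does not change the leading constant of static regret [C+26]. Corollary 5 shows that bandit tracking behaves differently.

**Borrowed ideas.** Using a posterior martingale as the state comes from games of incomplete information [AM95]. Its connection to bandit regularizers is developed in [ZL19]. Our player combines a truncated simplex [HW01], a hybrid regularizer [BCL18], centered estimates [ZL19] and optimistically biased estimates [ACFS02, AB10]. We calibrate these ingredients so that nothing is lost in the leading term.

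### 1.3 Notation

Logarithms are natural, and $e_i$ is the $i$-th basis vector. For a convex function $\psi$ of one variable, $B_\psi$ is its Bregman divergence, summed over coordinates for vector arguments. We write $C$ for absolute constants and $C_\varepsilon$ for constants depending only on $\varepsilon$. Throughout, $0<\varepsilon\le1/100$ and

$$
L_1=\frac12\log\frac{T}{SK},\qquad L_2=\frac12\log\frac{KT}{S}.
$$

## 2 Tracking, betting and limiting PDE

We replace losses by *coins* $c_t(i)=1-2\ell_t(i)\in[-1,1]$, so that

$$
2\,\mathrm{Reg}_T(u)=\sum_{t=1}^T\big[c_t(u_t)-c_t(A_t)\big].
$$

The rest of this section is heuristic. It explains the design of the two policies, and no proof depends on it.

### 2.1 A hidden comparator

Suppose that the comparator usually sits on a home arm with coin zero. Consider one other arm, and let $p\ll1$ be the posterior probability that the comparator has moved there. If the player samples this arm with probability above $p$, the adversary profits by setting its coin to $-1$. So the useful sampling rate is at most $p$.

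Give the arm mean $\Delta$ when the comparator is there. The adversary then gains $p\Delta$ per round, while the posterior accumulates variance $p^3\Delta^2$ per round. A value function $V(t,p)$, concave in $p$, should therefore satisfy

$$
\partial_tV+\sup_\Delta\Big[p\Delta+\tfrac12p^3\Delta^2\,\partial_{pp}V\Big]=0,
\qquad\text{that is,}\qquad
\partial_tV=\frac{1}{2p\,\partial_{pp}V}.\tag{2}
$$

A switch moves posterior mass onto the arm, so its price is the range of $\partial_pV$.

### 2.2 Example

**No switches.** The solution $V=2\sqrt{(T-t)p}$ recovers the square-root potential used for static regret. Its slope grows polynomially as $p\to0$, which makes switches expensive.

**Tracking.** Another solution is $V=-\eta t/2-\eta^{-1}p\log p$. Its maximizer is $\Delta=\eta/p$, so each observation moves $p$ by $\pm\eta$. The posterior is thus a simple random walk, valid in the range $\eta\ll p\ll1/K$. With $K-1$ such arms, the total cost is

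$$
\frac{(K-1)\eta T}{2}+\frac S\eta\log\frac1{K\eta},
$$

whose minimum is about $\sqrt{2(K-1)STL_1}$.

**Choosing in hindsight.** A hindsight comparator can also select periods in which the true mean is $(1+\kappa)\eta/p$, while the sampled coins average only $\eta/p$. Over a full climb of $p$, this has probability about $e^{-\kappa^2L_1}$. There are about $e^{L_2}$ attempts per switch, which allows $\kappa=\sqrt{L_2/L_1}$. The regret is multiplied by $1+\kappa$.

## 3 Discrete-time analysis

### 3.1 PDE-based player policy

Fix $\eta>0$ and $\theta\ge0$ such that $\gamma=\eta+\theta$ satisfies $K\gamma\le\varepsilon$. Define a regularizer on $(0,\infty)$ by

$$
\psi''(x)=\frac1{h(x)},\qquad h(x)=\eta x\min\{1,\varepsilon x/\gamma\}\max\{1,\varepsilon Kx\}.
$$

This is the entropy from Section 2.2 on $[\gamma/\varepsilon,\,1/(\varepsilon K)]$, continued by a log-barrier at both ends.

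> **Algorithm 1: player policy.** Start from the uniform $q_1$. In round $t$:
>
> 1. Draw $A_t\sim q_t$ and observe its coin.
> 2. For each arm, put $d_i=\theta/q_t(i)$ and
> $$
> \beta_t(i)=(1+\theta)\Big(\coth d_i-\frac1{d_i}\Big)+\frac{\mathbf 1[A_t=i]}{\theta}\log\frac{\sinh d_i}{d_i},
> $$
> with $\beta_t=0$ if $\theta=0$. Set $f_t(i)=\mathbf 1[A_t=i]\,c_t(i)/q_t(i)+\beta_t(i)$.
> 3. Let $q_{t+1}$ maximize $\langle q,f_t\rangle-B_\psi(q,q_t)$ over distributions with $\min_iq(i)\ge\varepsilon\gamma$.

The following guarantee is proved in Appendix A.

**Theorem 1.** *Let $P=\eta^{-1}\big[S\log\frac1{K\gamma}+(S+1)\varepsilon^{-2}\big]$. For every $T$ and every adaptive adversary, Algorithm 1 satisfies the following.*

1. *If $\theta=0$, then for every $S\ge0$ and $u\in\mathcal U_S$,*
$$
2\,\mathbb E\,\mathrm{Reg}_T(u)\le(1+C\varepsilon)\frac{(K-1)\eta T}{2}+P.
$$
2. *If $\theta>0$ and $1\le S\le K\theta T$, then*
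$$
2\,\mathbb E\max_{u\in\mathcal U_S}\mathrm{Reg}_T(u)\le(1+C\varepsilon)\frac{(K-1)\gamma T}{2}+P+\frac{\log K+S\log(e^3K\theta T/S)}{\theta}.
$$

### 3.2 PDE-based adversary policy

The adversary runs the random walk of Section 2.2 on $k$ designated arms. Its other parameters are $\eta>0$, a weight $\rho\in(0,1]$, a number $L\ge\varepsilon^{-3}$, and $\kappa$. We use either $\kappa=0$, or $\kappa\ge1$ together with $\rho=1$. Weights $\rho<1$ are needed only for Theorem 4.

Assume that $1/\varepsilon$ is an integer, and set

$$
x_-=\lceil1+\kappa\rceil/\varepsilon,\qquad x_0=x_-/\varepsilon,\qquad x_+=\lfloor\varepsilon\rho/(k\eta)\rfloor.
$$

We require

$$
x_+/x_0>e^{(1+3\varepsilon)L},\qquad\text{and, if }\kappa\ge1,\qquad 4\eta x_0\le e^{-(1+27\varepsilon)\kappa^2L}.\tag{3}
$$

**Definition 1 (Excursion).** Let $Y_1,Y_2,\dots$ be independent fair signs, and let $X_n=x_0+\sum_{j\le n}Y_j$. If $\kappa\ge1$, also define

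$$
W_0=\tfrac12e^{-12\varepsilon\kappa^2L},\qquad W_{n+1}=W_n\big(1+(1+\kappa)Y_{n+1}/X_n\big).
$$

Let $N$ be the first $n$ at which $X_n\in\{x_-,x_+\}$ or, when $\kappa\ge1$, $W_n\notin[2\eta X_n,1/2]$. With an independent uniform variable $\xi\in[0,1]$, define

$$
Z=\mathbf 1[\xi\le\eta X_N/\rho],\qquad \Gamma=\sum_{n<N}\frac1{X_n},\qquad D=\Big\lceil\frac{\varepsilon^{-1}+\Gamma}{\eta}\Big\rceil.
$$

The excursion consists of its *signs* $Y_{1:N}$, its *mark* $Z$ and its *duration* $D$. If $\kappa\ge1$, it also has a hidden *type* $H=\mathbf 1[\xi\le W_N]$. It is *marked* if $Z=1$.

Each step changes $X$ and $W$ by a relative amount of at most $\varepsilon$. Hence $\eta X_N\le W_N\le1$ and $Z\le H$ when $\kappa\ge1$. By optional stopping, for $n\le N$,

$$
\mathbb P(Z=1\mid Y_{1:n})=\eta X_n/\rho\le\varepsilon/k,\qquad \mathbb P(H=1\mid Y_{1:n})=W_n.\tag{4}
$$

The adversary can compute $q_t$ from the history. Below, *disclosing* information is only bookkeeping: the player still sees just the coin of its chosen arm.

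> **Algorithm 2: adversary policy for one block of $m=\lceil\rho/(k\eta^2)\rceil$ rounds.**
>
> 1. Each designated arm runs independent excursions back to back, each occupying its $D$ rounds. An excursion is *active* while it has undisclosed signs, and *idle* afterwards. Every arm without an active excursion has coin $0$.
> 2. Suppose arm $i$ has an active excursion with $Y_{1:n}$ disclosed. Put $r=(1+\varepsilon)\eta X_n$, which is at most $2\varepsilon$.
>    - If $q_t(i)>r$, set its coin to $-1$. Disclose $Y_{n+1}$ with probability $r$.
>    - If $q_t(i)\le r$, its coin is a *signal*, defined below. Disclose $Y_{n+1}$ if $A_t=i$, and otherwise with probability $(r-q_t(i))/(1-q_t(i))$.
> 3. If $Y_{n+1}$ is still undisclosed after $\lfloor(\varepsilon^{-1}+\sum_{j\le n}1/X_j)/\eta\rfloor$ rounds of the excursion, disclose all its remaining signs.
> 4. After the last round of an excursion, disclose its mark. If it is marked, *halt*: all coins are $0$ for the rest of the block.

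There are two kinds of signal.

- If $\kappa=0$, all excursions are drawn before the game, and the signal is $Y_{n+1}$ itself.
- If $\kappa\ge1$, only $H$ is drawn when the excursion starts. Each signal is drawn afresh, before the player acts, from the law of $Y_{n+1}$ given $(H,Y_{1:n})$. In a disclosing round, this signal becomes $Y_{n+1}$. All other signs, and the mark, are drawn from their conditional laws when needed.

A block is *won* if some excursion started in it is marked, counting those unfinished when it ends. The *winner* is the marked excursion that started first, with ties broken by arm index. The block's *gain* $G$ is the sum of the coins on the winner's arm from the winner's first round to the end of the block. If there is no winner, $G=0$.

### 3.3 Analysis of Algorithm 2

Given an integer $s\ge1$, run up to $\lfloor T/m\rfloor$ blocks and stop after $s$ wins. All remaining coins are zero. The designated arms in each block may depend on the earlier winners. Let $G_1,\dots,G_s$ be the gains of the won blocks, padded with zeros.

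**Theorem 2.** *Set $\eta^2=2\rho sL/((1+14\varepsilon)kT)$ and assume (3). Against every player,*

$$
\mathbb E\Big[\rho\sum_{j=1}^sG_j-\sum_{t=1}^Tc_t(A_t)\Big]\ge\Big(1-\frac1{2\sqrt s}\Big)(1-16\varepsilon)(1+\kappa)\sqrt{2\rho skTL}.
$$

*If $\kappa=0$, the winners' arms and starting times are determined by the excursions drawn before the game.*

The proof is in Appendix B. The last assertion is what makes the construction apply to pseudo-regret.

## 4 Optimal tracking

We now combine the two policies. Proofs are in Appendix C. Define

$$
\bar F=\frac12\sqrt{(K-1)ST\log\frac T{SK}},\qquad F=\bar F+\frac12\sqrt{(K-1)ST\log\frac{KT}S}.
$$

**Theorem 3.** *The following estimates hold uniformly over $S\ge1$ and $K\ge2$.*

1. *As $T/(SK)\to\infty$,*
$$
1-\frac1{2\sqrt S}-o(1)\le\frac{\bar R}{\bar F}\le1+o(1).
$$
*If also $SK\to\infty$, then $\bar R/\bar F\to1$.*
2. *As $T/(SK\log K)\to\infty$,*
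$$
1-\frac1{2\sqrt S}-o(1)\le\frac RF\le1+\frac1{2S}+o(1).
$$
*If also $S\to\infty$, then $R/F\to1$.*

The growth conditions on $T$ say exactly that $\bar F=o(T)$ and $F=o(T)$, respectively.

Next we ask for several guarantees at once. Let $\bar R^{\mathcal A}(S,t)$ be the worst-case pseudo-regret of an algorithm $\mathcal A$ after $t$ rounds against $\mathcal U_S$.

**Theorem 4.** *Fix finitely many triples $(S_j,\tau_j,b_j)$, with integers $S_j\ge0$, times $\tau_j\in(0,1]$ and real numbers $b_j$. Let $U=\frac12\sqrt{KT\log(T/K)}$. As $K\to\infty$ and $T/K\to\infty$,*

$$
\inf_{\mathcal A}\max_j\Big[\frac{\bar R^{\mathcal A}(S_j,\lfloor\tau_jT\rfloor)}{U}-b_j\Big]
\ \longrightarrow\
\inf_g\max_j\Big[\int_0^{\tau_j}g+\frac{S_j}{4\min_{(0,\tau_j]}g}-b_j\Big],
$$

*where $g$ ranges over positive step functions on $(0,1]$.*

Thus the guarantees $(b_j+o(1))U$ are jointly achievable exactly when the right side is nonpositive. The function $g$ is a rescaled learning rate schedule for Algorithm 1. For example, suppose static pseudo-regret at time $T$ must be at most $bU$, where $0<b\le\sqrt S/2$. Then the best possible bound against $S$ switches is $(b+S/(4b)+o(1))U$.

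**Corollary 5.** *Fix $S\ge1$, and define*

$$
a(K,S)=\inf_{\mathcal A}\limsup_{T\to\infty}\frac{\bar R^{\mathcal A}(S,T)}{\frac12\sqrt{(K-1)ST\log T}},
$$

*where $\mathcal A$ does not depend on $T$. Then $a(K,S)\le\sqrt2$ for all $K\ge2$, and $a(K,S)\to\sqrt2$ as $K\to\infty$.*

## 5 Conclusion

One solution of the PDE (2) supplies a regularizer for the player and a posterior random walk for the adversary. Together they determine the minimax tracking regret against adaptive adversaries and, for many arms, its trade-offs. The leading constants are asymptotic statements, and three questions remain open here.

- What is the exact constant for pseudo-regret when $S$ and $K$ are both fixed, and for expected regret when $S$ is fixed?
- What replaces Theorem 4 for a fixed number of arms?
- What is the exact constant against oblivious adversaries, which cannot pace the player's observations?

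# Appendix

**Organization.** Appendix A analyzes the player, and Appendix B analyzes the adversary. Appendix C derives the results of Section 4.

## A Detail on the player policy

Let $\mathbb E_t$ condition on the past and on $c_t$. We use the elementary bounds

$$
0\le\coth d-\frac1d\le\min\{d/3,1\},\qquad 0\le\log\frac{\sinh d}{d}\le\min\{d^2/6,d\}.
$$

The second follows by integrating the first. Together with Minkowski's inequality, they give

$$
\mathbb E_t\beta_t(i)\le(1+\theta)\frac{d_i}2,\qquad
\sqrt{q_t(i)\,\mathbb E_t\beta_t(i)^2}\le\min\{d_i,3\},\qquad
0\le\beta_t(i)\le\frac3{q_t(i)}.\tag{5}
$$

### A.1 Stability

Fix a round and write $q=q_t$ and $z_i=f_t(i)-c_t(A_t)$. Define

$$
\Diamond_t=\sum_i\sup_{y>0}\big[(y-q_i)z_i-B_\psi(y,q_i)\big].
$$

**Lemma 6.** $\displaystyle\mathbb E_t\Diamond_t\le\frac{\eta(K-1+7\varepsilon K)}{2(1-4\varepsilon)^2}$.

*Proof.* The function $h$ is increasing, while $h(x)/x^2$ is nonincreasing and at most $\varepsilon$. By (5), $|z_i|\le4/q_i$. For $\bar y=q_i/(1-4\varepsilon)$,

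$$
\psi'(\bar y)-\psi'(q_i)\ge\int_{q_i}^{\bar y}\frac{dy}{\varepsilon y^2}=\frac4{q_i}\ge z_i.
$$

So the $i$-th supremum can be restricted to $y\le\bar y$. There $h(y)\le h(q_i)/(1-4\varepsilon)^2$, and the supremum is at most $h(q_i)z_i^2/(2(1-4\varepsilon)^2)$.

Splitting according to whether $A_t=i$,

$$
q_i\,\mathbb E_t\big(z_i-\beta_t(i)\big)^2\le q_i\Big[\frac{(1-q_i)^2}{q_i}+1-q_i\Big]=1-q_i.
$$

With (5), this yields

$$
q_i\,\mathbb E_tz_i^2\le\big(\sqrt{1-q_i}+\min\{d_i,3\}\big)^2\le1-q_i+5d_i.
$$

Since $d_i\min\{1,\varepsilon q_i/\gamma\}\le\varepsilon$,

$$
\sum_ih(q_i)\,\mathbb E_tz_i^2\le\eta\sum_i(1+\varepsilon Kq_i)(1-q_i+5\varepsilon)\le\eta(K-1+7\varepsilon K).\qquad\square
$$

### A.2 The biased estimate

**Lemma 7.** *If $\theta>0$, then $\mathbb E_t\,e^{\theta(c_t(i)-f_t(i))}\le e^{-\theta^2/2+3\theta^3}$ for every arm $i$.*

*Proof.* Drop the indices and put $\varphi=\coth d-1/d\in[0,1]$. The expectation equals

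$$
e^{\theta c-\theta(1+\theta)\varphi}\Big[1-q+\frac{\theta e^{-dc}}{\sinh d}\Big].
$$

This is convex in $c$, so it suffices to check $c=\pm1$. At these points $e^{-dc}/\sinh d=\coth d-c$. The bracket is therefore $1+y$, where $y=\theta(\varphi-c)$.

Now use $\log(1+y)\le y-y^2/2+y^3/3$, $|y|\le2\theta$ and $y^2\ge\theta^2(1-2\varphi)$. The logarithm of the expectation is at most

$$
-\theta^2\varphi-\frac{y^2}2+\frac{y^3}3\le-\frac{\theta^2}2+3\theta^3.\qquad\square
$$

### A.3 Proof of Theorem 1

**Step 1: a pathwise bound.** Let $\alpha=1-K\varepsilon\gamma$. For $u\in\mathcal U_S$, put $v_t=\varepsilon\gamma\mathbf 1+\alpha e_{u_t}$. The optimality condition for $q_{t+1}$ gives

$$
\langle v_t-q_{t+1},f_t\rangle\le B_\psi(v_t,q_t)-B_\psi(v_t,q_{t+1})-B_\psi(q_{t+1},q_t).
$$

Add $\langle q_{t+1}-q_t,f_t\rangle=\langle q_{t+1}-q_t,z\rangle$ to obtain

$$
\langle v_t-q_t,f_t\rangle\le B_\psi(v_t,q_t)-B_\psi(v_t,q_{t+1})+\Diamond_t.\tag{6}
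$$

The divergences telescope except at switches. Since all $v_t$ are permutations of one vector, a switch at time $t$ adds

$$
\alpha\big[\psi'(q_t(u_{t-1}))-\psi'(q_t(u_t))\big]\le\int_{\varepsilon\gamma}^\infty\frac{dx}{h(x)}=\frac1\eta\Big[\varepsilon^{-2}+\log\frac1{K\gamma}\Big].
$$

Using $K\gamma\le\varepsilon$, the initial divergence satisfies

$$
B_\psi(v_1,q_1)\le\int_{1/K}^\infty\frac{dx}{h(x)}+K\int_{\varepsilon\gamma}^{1/K}\frac{x\,dx}{h(x)}\le\frac{2+3\log(1/\varepsilon)}\eta\le\frac{\varepsilon^{-2}}\eta.
$$

Sum (6) and use $\langle q_t,f_t\rangle=c_t(A_t)+\langle q_t,\beta_t\rangle$. Simultaneously for all $u\in\mathcal U_S$,

$$
2\,\mathrm{Reg}_T(u)\le\alpha\sum_t\big[c_t(u_t)-f_t(u_t)\big]+P+\Xi,\tag{7}
$$

where $\Xi=\sum_t\big[\Diamond_t+\langle q_t,\beta_t\rangle+K\varepsilon\gamma-\varepsilon\gamma\sum_if_t(i)\big]$ does not depend on $u$. Lemma 6, (5) and $\mathbb E_tf_t(i)\ge-1$ imply

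$$
\mathbb E\,\Xi\le T\Big[\frac{(K-1)\eta}2+\frac{K\theta}2+C\varepsilon K\gamma\Big].\tag{8}
$$

**Step 2: pseudo-regret.** If $\theta=0$ and $u$ is fixed, the sum in (7) has mean zero. Part 1 follows from (8) and $K\le2(K-1)$.

**Step 3: expected regret.** Split time into intervals of length $\lceil1/\theta\rceil$. Let $\mathcal G\subseteq\mathcal U_S$ consist of the sequences that are constant on each interval. Then

$$
|\mathcal G|\le K\sum_{j\le S}\frac{(K\theta T)^j}{j!}\le K\Big(\frac{eK\theta T}S\Big)^S.
$$

Replacing $u$ on each interval by its first value there produces a member of $\mathcal G$. This changes at most $S/\theta$ rounds, and hence changes $2\,\mathrm{Reg}_T(u)$ by at most $2S/\theta$. By Lemma 7 and Jensen's inequality,

$$
\mathbb E\max_{u\in\mathcal G}\sum_t\big[c_t(u_t)-f_t(u_t)\big]\le\frac{\log|\mathcal G|}\theta-\frac{\theta T}2+3\theta^2T.
$$

Insert this and (8) into (7). Since $1-\varepsilon\le\alpha\le1$ and $\theta\le\varepsilon$, part 2 follows. $\square$

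## B Detail on the adversary policy

### B.1 One excursion

**Lemma 8.** *Under (3), the mean duration $\mu=\mathbb ED$ satisfies*

$$
\frac{2(1-4\varepsilon)Lx_0}\eta\le\frac{\mathbb E\Gamma}\eta\le\mu\le(1+\varepsilon)\frac{\mathbb E\Gamma}\eta,
\qquad
\frac{\mathbb ED^2}\mu\le9\varepsilon m.
$$

*Proof.* Let $Q$ be the measure with density $X_N/x_0$. Under $Q$, the sign $Y_{n+1}$ has conditional mean $1/X_n$ on $\{n<N\}$. Put

$$
\Lambda_n=\sum_{j<n}X_j^{-2},\qquad M_n=\sum_{j<n}\frac{Y_{j+1}-1/X_j}{X_j}.
$$

Changing measure term by term gives $\mathbb E\Gamma=x_0\,\mathbb E_Q\Lambda_N$.

Under $Q$, the process $M$ is a martingale whose predictable variance is at most $\Lambda$. Stop it at $N$ or when $\Lambda$ first reaches $2L$, whichever comes first. By Kolmogorov's inequality, $|M|$ exceeds $\varepsilon L$ by then with probability at most $3L/(\varepsilon L)^2\le3\varepsilon$. Also $Q(X_N=x_-)\le x_-/x_0=\varepsilon$.

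Suppose neither event occurs and $\Lambda_N<2L$. For $|y|\le\varepsilon$ we have $|\log(1+y)-y+y^2/2|\le\varepsilon y^2$. Hence, for $w\in\{1,1+\kappa\}$,

$$
\Big|\sum_{n<N}\log\Big(1+\frac{wY_{n+1}}{X_n}\Big)-\Big(w-\frac{w^2}2\Big)\Lambda_N\Big|\le3\varepsilon w^2L.
$$

Taking $w=1$ gives $\log(X_N/x_0)\le\Lambda_N/2+3\varepsilon L$, so $X_N<x_+$ by (3). If $\kappa\ge1$, taking $w=1+\kappa\le2\kappa$ gives

$$
\Big|\log\frac{W_N}{W_0}-\frac{1-\kappa^2}2\Lambda_N\Big|\le12\varepsilon\kappa^2L.
$$

It follows that $W_N\le1/2$ and

$$
\log\frac{2\eta X_N}{W_N}\le\log(4\eta x_0)+(1+27\varepsilon)\kappa^2L\le0.
$$

No stopping condition holds at $N$, which is a contradiction. Therefore $Q(\Lambda_N\ge2L)\ge1-4\varepsilon$, proving the lower bound on $\mathbb E\Gamma$. In particular $\mathbb E\Gamma\ge\varepsilon^{-5}$. The bounds on $\mu$ now follow from $\Gamma/\eta\le D\le(2/\varepsilon+\Gamma)/\eta$.

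From any positive starting point, a simple random walk killed at zero visits $y$ at most $2y$ times in expectation. So the conditional expected remainder of $\Gamma$ is always at most $2x_+$. Expanding the square gives $\mathbb E\Gamma^2\le4x_+\mathbb E\Gamma$. Finally,

$$
\mathbb ED^2\le\frac{8\varepsilon^{-2}+8x_+\mathbb E\Gamma}{\eta^2}\le\frac{9x_+}\eta\,\mu\le9\varepsilon m\mu.\qquad\square
$$

### B.2 One block

We use Lorden's inequality [Lor70]. For sums of i.i.d. positive variables distributed as $D$, the expected overshoot at the first passage above any fixed nonnegative level is at most $\mathbb ED^2/\mathbb ED$.

**Lemma 9.** *Conditionally on any earlier history, a block is won with a probability $p_*>0$ that depends neither on that history nor on the player. Moreover,*

$$
p_*\le(1+14\varepsilon)\frac{k\eta^2m}{2\rho L},
\qquad
\mathbb E\Big[\rho G-\sum_{t\in\text{block}}c_t(A_t)\Big]\ge(1-8\varepsilon)(1+\kappa)\eta km.
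$$

*Proof.* **Step 1: conditional laws.** We may analyze the case $\kappa\ge1$ as if all excursions were drawn in advance. In this description, a signal equals $Y_{n+1}$ in a disclosing round. Otherwise it is a conditionally independent copy $Y'$ of $Y_{n+1}$ given $(H,Y_{1:n})$.

This has the same joint law as Algorithm 2. In both descriptions, the action and the disclosure decisions use only disclosed information and fresh randomness. Given those decisions, each signal has the same conditional law.

Let $\mathcal F_t$ record the actions and all disclosures through round $t$. Every observed coin is $0$, $-1$ or a disclosed sign. Step 3 of Algorithm 2 ensures that all signs are disclosed by the time an excursion ends. Thus starting times and deadlines also depend only on disclosed information.

By induction, given $\mathcal F_{t-1}$, the running excursions are independent. Each has its original law conditioned on its disclosed signs, so (4) applies to it.

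**Step 2: probability of a win.** Halting can occur only after a marked excursion has started. Hence the winner is a function of the pre-drawn excursions alone.

By Wald's identity, Lorden's inequality and Lemma 8, each arm starts at most $(1+9\varepsilon)m/\mu$ excursions in expectation. Whether an excursion starts is independent of its own mark. Therefore

$$
p_*\le\frac{(1+9\varepsilon)km}\mu\cdot\frac{\eta x_0}\rho\le(1+14\varepsilon)\frac{k\eta^2m}{2\rho L}.
$$

Since $m\le2\rho/(k\eta^2)$, we also have $p_*\le2/L\le\varepsilon$.

**Step 3: most rounds are active.** In each active round, the next sign is disclosed with conditional probability exactly $r$, whatever the player does. Given the excursion, its waiting times $\zeta_n$ are thus independent geometric variables with parameters $r_n=(1+\varepsilon)\eta X_n$. If the excursion is interrupted, complete this sequence with auxiliary randomness.

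Since $X_n\ge1/\varepsilon$,

$$
\mathbb E\big[e^{\eta\zeta_n}\mid Y_{1:N}\big]\le\frac{r_n}{r_n-\eta}\le e^{1/X_n}.
$$

A deadline is missed only if $\sum_{j\le n}(\eta\zeta_j-1/X_j)>1/\varepsilon$ for some $n$. By the maximal inequality for nonnegative supermartingales, this has conditional probability at most $e^{-1/\varepsilon}$.

The sum $\sum_{n<N}\zeta_n$ has conditional mean $\Gamma/((1+\varepsilon)\eta)$, and its second moment is at most twice its squared mean. By Cauchy–Schwarz, the event of a missed deadline carries at most a fraction $\sqrt{2e^{-1/\varepsilon}}\le\varepsilon$ of this mean. Lemma 8 then bounds the expected idle time of an excursion by

$$
\mu-\frac{1-\varepsilon}{(1+\varepsilon)^2}\mu\le3\varepsilon\mu.
$$

Summing over the excursions that start gives at most $4\varepsilon km$ idle arm-rounds in expectation. Halting removes at most $p_*km\le\varepsilon km$ more. So the expected number of active arm-rounds is at least $(1-5\varepsilon)km$.

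**Step 4: each active round is profitable.** Condition on $\mathcal F_{t-1}$, before halting. Consider an active arm $i$ with $Y_{1:n}$ disclosed. Its contribution to the expectation in the lemma is

$$
\mathbb E\Big[\big(\rho\,\mathbf 1[\text{its excursion is the winner}]-\mathbf 1[A_t=i]\big)c_t(i)\ \Big|\ \mathcal F_{t-1}\Big].\tag{9}
$$

All finished excursions are unmarked. This excursion is therefore the winner exactly when it is marked and all running excursions that precede it are unmarked. By Step 1 and (4), the latter event has probability at least $1-\varepsilon$ and is independent of $(Z,c_t(i))$.

If $q_t(i)>r$, the coin is $-1$, and (9) is at least

$$
q_t(i)-\eta X_n\ge\varepsilon\eta X_n\ge(1+\kappa)\eta.
$$

Otherwise the coin is a signal. If the player samples it, it is the fair sign $Y_{n+1}$, so the player's term vanishes. For the other term, (4) gives

$$
\rho\,\mathbb E[ZY_{n+1}\mid Y_{1:n}]=\eta\,\mathbb E[X_{n+1}Y_{n+1}\mid Y_{1:n}]=\eta.
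$$

When $\kappa=0$, this shows that (9) is at least $(1-\varepsilon)\eta$.

When $\kappa\ge1$, Bayes' rule and (4) show that $Y'$ has mean $(1+\kappa)/X_n$ given $H=1$. Since $Z\le H$ and $\rho=1$,

$$
\mathbb E[ZY'\mid Y_{1:n}]=\eta X_n\cdot\frac{1+\kappa}{X_n}=(1+\kappa)\eta.
$$

The signal is $Y'$ with probability $1-r\ge1-2\varepsilon$.

In every case, (9) is at least $(1-3\varepsilon)(1+\kappa)\eta$. All inactive arms have coin zero. Combining this with Step 3 proves the lemma. $\square$

### B.3 Proof of Theorem 2

The chosen $\eta$ gives $p_*\le sm/T$ and $m\le(1+14\varepsilon)T/(sL)\le\varepsilon T$. Thus $J=\lfloor T/m\rfloor$ satisfies $J\le s/p_*$ and $Jm\ge(1-\varepsilon)T$.

Let $\Sigma$ be the number of independent blocks needed for $s$ wins. It has mean $s/p_*$ and standard deviation at most $\sqrt s/p_*$. Hence $\mathbb E(s/p_*-\Sigma)_+\le\sqrt s/(2p_*)$. The expected number of blocks played is

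$$
\mathbb E\min\{J,\Sigma\}\ge\frac{Jp_*}s\,\mathbb E\min\{s/p_*,\Sigma\}\ge J\Big(1-\frac1{2\sqrt s}\Big).
$$

Whether a block is played is decided before it starts, so we can sum Lemma 9 over the blocks played. Substituting $\eta$ and using $(1+14\varepsilon)^{-1/2}\ge1-7\varepsilon$ gives the stated bound. The assertion about winners follows from Step 2 of Lemma 9. $\square$

## C Detail on optimal tracking

In each proof we first hold $\varepsilon$ fixed, and let it tend to zero at the end.

### C.1 Proof of Theorem 3

Since $L_2=L_1+\log K$, the growth condition of part 2 is equivalent to $T/(SKL_2)\to\infty$.

**Upper bounds.** Take $\eta=\sqrt{2SL_1/((K-1)T)}$. Take $\theta=0$ in part 1 and $\theta=\sqrt{2SL_2/((K-1)T)}$ in part 2. In either case $K\gamma\to0$, and eventually $\log(1/(K\gamma))\le L_1$. Thus $P\le(1+o(1))SL_1/\eta$, and Theorem 1 gives

$$
2\bar R\le(1+C\varepsilon+o(1))\sqrt{2(K-1)STL_1}.
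$$

In part 2 we also have $S\le K\theta T$, $\log K\le L_2$ and $\log(e^3K\theta T/S)=(1+o(1))L_2$. Therefore

$$
2R\le(1+C\varepsilon+o(1))\sqrt{2(K-1)ST}\Big[\sqrt{L_1}+\Big(1+\frac1{2S}\Big)\sqrt{L_2}\Big].
$$

**The comparator.** Apply Theorem 2 with $\rho=1$, $s=S$ and $k=K-1$. The home arm is initially arm 1, and afterwards is the arm of the latest block winner. In each block, designate all the other arms.

The comparator starts at home and moves to each winner's arm at that winner's first round. It makes at most $S$ switches, and its coins sum to $\sum_jG_j$.

**Lower bound for pseudo-regret.** Take $\kappa=0$ and $L=(1-4\varepsilon)L_1$. Then

$$
\log(x_+/x_0)\ge L_1-\tfrac12\log L_1-C_\varepsilon,
$$

so (3) holds for large $L_1$. Conditionally on the pre-drawn excursions, the comparator is fixed and the adversary is still a valid adaptive adversary. The expectation in Theorem 2 is therefore at most twice the player's worst-case pseudo-regret. This proves the lower bound in part 1.

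**Lower bound for expected regret.** Put $L_1'=L_1-\frac12\log L_2$, which tends to infinity. Take

$$
L=(1-28\varepsilon)L_1',\qquad\kappa=\sqrt{L_2/L_1'}\ge1.
$$

Then $\eta x_0\le C_\varepsilon\sqrt{SL_2/(KT)}=C_\varepsilon\sqrt{L_2}\,e^{-L_2}$ and $x_+/x_0\ge e^{L_1'}/C_\varepsilon$. Both conditions in (3) hold eventually. Since the comparator may be chosen in hindsight, Theorem 2 gives

$$
2R\ge\Big(1-\frac1{2\sqrt S}\Big)(1-C\varepsilon)\sqrt{2(K-1)ST}\,\big(\sqrt{L_1'}+\sqrt{L_2}\big).
$$

Finally, $\sqrt{L_1}-\sqrt{L_1'}\le\sqrt{\log L_2}=o(\sqrt{L_2})$.

**The case $SK\to\infty$.** Every subsequence has a further subsequence on which either $S\to\infty$, or $S$ is constant and $K\to\infty$. The first case is covered above. In the second, apply Theorem 4, proved independently below, to the single triple $(S,1,0)$. It gives $\bar R/U\to\min_{g>0}[g+S/(4g)]=\sqrt S$, and hence $\bar R/\bar F\to1$. $\square$

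### C.2 Proof of Theorem 4

Let $L_0=\frac12\log(T/K)$, so that $2U=\sqrt{2KTL_0}$.

**Upper bound.** On each constant piece of $g$, restart Algorithm 1 with $\theta=0$ and $\eta=2g\sqrt{2L_0/(KT)}$. Apply Theorem 1 and divide by $2U$. Up to a factor $1+C\varepsilon+o(1)$, elapsed time contributes $\int g$, and a switch in that piece contributes at most $1/(4g)$. Each of the finitely many restarts contributes $o(1)$.

**Lower bound.** Let $t_1<\dots<t_J$ be the distinct $\tau_j$, with $t_0=0$ and $\delta_r=t_r-t_{r-1}$. For every pair $(j,l)$ with $l\ge1$ and $t_l\le\tau_j$, define a convex function on $(0,\infty)^J$ by

$$
\Phi_{j,l}(g)=\sum_{r:\,t_r\le\tau_j}\delta_rg_r+\frac{S_j}{4g_l}-b_j.
$$

The claimed limit is at most $v=\inf_g\max_{j,l}\Phi_{j,l}(g)$, so it suffices to prove the lower bound $v$. By the minimax theorem, some distribution $\nu$ on these pairs satisfies

$$
v=\inf_g\mathbb E_\nu\Phi_{j,l}(g)=\sum_r\sqrt{\alpha_r\sigma_r\delta_r}-\mathbb E_\nu b_j,\tag{10}
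$$

where $\alpha_r=\nu(\tau_j\ge t_r)$ and $\sigma_r=\mathbb E_\nu\big[S_j\mathbf 1[l=r]\big]$.

Fix an integer $s\ge\max\{1,\max_jS_j\}$. If $\sigma_r=0$, use zero coins throughout the $r$-th time interval. Otherwise, run the adversary of Theorem 2 on that interval with

$$
\kappa=0,\qquad L=(1-4\varepsilon)L_0,\qquad k=K-1-Js,\qquad\rho_r=\frac{\sigma_r}{s\alpha_r}\le1.
$$

Never designate arm 1, and never designate an arm again after it wins. There are at most $Js$ winners, so enough arms remain. Condition (3) holds eventually, because $s$, $\rho_r$ and $\delta_r$ are fixed.

Let $\bar G_r$ be the expected total gain in interval $r$, and let $\bar c_r$ be the expected sum of the player's coins there. For a pair $(j,l)$, choose an independent uniform $S_j$-subset of $\{1,\dots,s\}$. The comparator starts on arm 1 and follows only the winners with these indices in interval $l$.

Former winners have coin zero forever, so this comparator collects $S_j\bar G_l/s$ in expectation. It has at most $S_j$ switches and is determined before the game. Averaging over $\nu$ and applying Theorem 2, every algorithm satisfies

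$$
\begin{aligned}
2\,\mathbb E_\nu\bar R^{\mathcal A}(S_j,\lfloor\tau_jT\rfloor)
&\ge\sum_{r:\,\sigma_r>0}\alpha_r\big(\rho_r\bar G_r-\bar c_r\big)\\
&\ge\Big(1-\frac1{2\sqrt s}-C\varepsilon-o(1)\Big)\,2U\sum_r\sqrt{\alpha_r\sigma_r\delta_r}.
\end{aligned}
$$

Compare with (10), and let $s\to\infty$ and $\varepsilon\to0$. $\square$

### C.3 Proof of Corollary 5

**Upper bound.** Fix $\lambda>1$ and let $T_l=\lceil\lambda^l\rceil$. On the rounds $(T_{l-1},T_l]$, restart Algorithm 1 with $\theta=0$ and

$$
\eta_l=\sqrt{\frac{S\log T_l}{2(K-1)T_l}}.
$$

Play arbitrarily in the finitely many intervals with $K\eta_l>\varepsilon$.

Put $\Theta_T=\sqrt{(K-1)ST\log(T)/2}$ and sum Theorem 1 up to time $T$. The terms linear in time total at most $(1+C\varepsilon+o(1))\Theta_T$. The switches cost at most $(\sqrt\lambda+o(1))\Theta_T$, and the restarts cost $O(\sqrt T)$. Letting $\varepsilon\to0$ and $\lambda\to1$ gives $a(K,S)\le\sqrt2$.

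**Lower bound.** Suppose $a(K,S)<c$ for infinitely many $K$. For each such $K$, take an algorithm witnessing this. Choose $T\ge e^K$ so large that its bound with constant $c$ holds at all times after $T/K$.

Fix $\lambda>1$, $J\ge2$ and $c'>c$. Apply Theorem 4 with $\tau_l=\lambda^{l-J}$ and $b_l=c\sqrt{S\tau_l}$ for $1\le l\le J$. It yields a step function $g$ with

$$
\int_0^{\tau_l}g+\frac S{4\min_{(0,\tau_l]}g}\le c'\sqrt{S\tau_l}\qquad\text{for all }l.
$$

Write $y_l=(S\tau_l)^{-1/2}\int_0^{\tau_l}g\in[0,c']$. Bounding the minimum of $g$ by its average on $(\tau_{l-1},\tau_l]$ gives, for $l\ge2$,

$$
c'\ge y_l+\frac{1-\lambda^{-1}}{4(y_l-\lambda^{-1/2}y_{l-1})}.
$$

Some $l\ge2$ has $y_l-y_{l-1}\le c'/(J-1)$. With $\delta=c'/\big((J-1)(1-\lambda^{-1/2})\big)$, this implies

$$
c'\ge y_l+\frac{1+\lambda^{-1/2}}{4(y_l+\delta)}\ge\sqrt{1+\lambda^{-1/2}}-\delta.
$$

Let $J\to\infty$, then $\lambda\to1$ and $c'\to c$. We obtain $c\ge\sqrt2$. $\square$
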